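# A Short Proof of the Completeness of Or-Introduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idestam-Almquist's completeness theorem for or-introduction says that if a clause C implies a non-tautological clause D, in first-order logic without equality, then C θ-subsumes some expansion of D. The expansion is a clause logically equivalent to D, and it may depend on C. The earlier proofs obtain a resolution derivation from the subsumption theorem, and then invert it step by step.

We prove the theorem directly from the definitions. If no expansion works, the pigeonhole principle gives a set of literals that describes a model of C in which D is false. This is the classical semantic tree argument, applied to atoms that may contain variables. The proof uses no resolution, unification or Skolem constants, and it does not assume Herbrand's theorem or the compactness theorem.

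## 1 Introduction

Inductive logic programming compares the generality of clauses in two main ways. Implication is the relation that induction calls for, while θ-subsumption is the one for which Plotkin [10] showed how to compute least general generalizations. For recursive clauses the two relations can differ.

Idestam-Almquist [3] connected them by *or-introduction*. Finitely many atoms are added to a clause D, with every combination of signs, and the least general generalization under θ-subsumption of the resulting clauses is called an *expansion* of D. The technique is sound: every expansion of D is equivalent to D. His main theorem [3, theorem 15] is that it is also complete: each clause that implies a non-tautological clause D θ-subsumes some expansion of D.

The completeness proof in [3] rests on a subsumption theorem for input resolution, which Nienhuys-Cheng and de Wolf [9] later showed to be false, even for a single premise. Idestam-Almquist gave a corrected treatment in [4], based on the subsumption theorem for unrestricted resolution. That is the simplest earlier proof we know of. In both papers an implication is first turned into a resolution derivation, and the derivation is then turned into or-introductions.

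We show that no derivation is needed. The or-introduced sets of clauses are the levels of a semantic tree, in the sense of Robinson [11] and Kowalski and Hayes [5], and the usual argument about an infinite branch proves the theorem at once. That argument is well known from the proof of Herbrand's theorem [1], and interpretations over non-ground terms are also standard (see for example [2]). Our contribution is to observe that these two ideas suffice. We write both out in full.

Section 2 recalls the two generality relations. Section 3 explains the idea, defines expansions, and proves soundness and completeness. Section 4 compares the proof with earlier work.

## 2 Preliminaries

We use the notation of [3] and [7], and work in first-order logic without equality over a countable alphabet. A *clause* is a finite set of literals, read as the universal closure of their disjunction. An atom A *occurs* in a clause if A or ¬A belongs to it, and the clause is *tautological* if it contains both A and ¬A for some atom A. Atoms may contain variables, and they are not identified up to renaming. Thus $p(x)$ and $p(y)$ are different atoms.

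### 2.1 Generalization under θ-subsumption

**Definition 1.** We write $C \preceq D$, and say that C *θ-subsumes* D, when $C\theta \subseteq D$ for some substitution θ.

**Definition 2.** Let S be a finite non-empty set of clauses. A *least general generalization under θ-subsumption* of S, written $lgg_{\preceq} S$, is a clause E such that:

1. E θ-subsumes every member of S, and
2. any clause that θ-subsumes every member of S also θ-subsumes E.

Every such S has a least general generalization [10]. We need this fact only so that expansions are defined, and it does not matter which least general generalization is chosen.

### 2.2 Generalization under Implication

A clause is false in an interpretation when some variable assignment makes all its literals false. Otherwise the interpretation is a *model* of the clause.

**Definition 3.** We write $C \Rightarrow D$, and say that C *implies* D, when all models of C are models of D. We write $C \Leftrightarrow D$ when each implies the other.

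A clause implies its instances and the clauses containing them, so $C \preceq D$ gives $C \Rightarrow D$. The following standard example shows that the converse fails.

*Example 1.* Let $C = (p(x) \leftarrow p(f(x)))$ and $D = (p(a) \leftarrow p(f(f(a))))$. The instances $C\{x/a\}$ and $C\{x/f(a)\}$ together imply D, but no instance of C is a subset of D.

## 3 Reduction of Generalization without Resolution

We first describe the argument informally. Then we recall the definition of an expansion and prove the two theorems.

### 3.1 The Main Idea

Think of a non-tautological clause D as a partial description of an interpretation, which lists some literals that are to be false. Adding A or ¬A to D settles the truth value of one more atom. If an instance of C is contained in the enlarged description, then that description already rules out being a model of C.

*Example 2.* Take C and D from example 1, and let $A = p(f(a))$. Then $C\{x/f(a)\} \subseteq D \cup \{A\}$ and $C\{x/a\} \subseteq D \cup \{\neg A\}$. Whichever way A is settled, C is false.

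When every atom has been settled, the description is complete, and a clause is false exactly when one of its instances is contained in it. So if C implies D, every completion of D contains an instance of C. Since instances are finite, the pigeonhole principle will show that it is enough to settle finitely many atoms.

### 3.2 Expansion of Clauses

The notions in this subsection are those of [3].

**Definition 4.** Let D be a clause and Ω a finite set of atoms. A *sign assignment* of Ω is a set Σ formed by choosing one of A and ¬A for each $A \in \Omega$. The set of clauses *or-introduced* from D with Ω is
$$\{D \pm \Omega\} = \{D \cup \Sigma \mid \Sigma \text{ is a sign assignment of } \Omega\}.$$

**Definition 5.** The clause $lgg_{\preceq}\{D \pm \Omega\}$ is called an *expansion* of D by Ω.

*Example 3.* For C, D and A as in example 2, an expansion of D by $\{A\}$ is $(p(a), p(x) \leftarrow p(f(x)), p(f(f(a))))$. It contains C as a subset.

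### 3.3 Soundness and Completeness

Soundness [3, theorem 11] is easy, and we include it to make the account self-contained.

**Theorem 6 (Soundness).** *Let D be a clause, Ω a finite set of atoms, and $E = lgg_{\preceq}\{D \pm \Omega\}$. Then $E \Leftrightarrow D$.*

*Proof.* D is a subset of every member of $\{D \pm \Omega\}$, so $D \preceq E$ and hence $D \Rightarrow E$. Conversely, suppose that an interpretation and a variable assignment make all literals of D false. For each $A \in \Omega$, add to D whichever of A and ¬A they make false. This gives a member of $\{D \pm \Omega\}$ that is false in the interpretation. Since E θ-subsumes that member, E is false too. ∎

The next theorem contains theorem 15 of [3]. It also says where the set Ω can be found.

**Theorem 7 (Completeness).** *Let C be a clause and D a non-tautological clause with $C \Rightarrow D$. Let $A_1, A_2, \ldots$ be any listing of all the atoms, ground or not, that do not occur in D. Let $\Omega_n$ consist of the first n of them (all of them, if there are fewer than n). Then $C \preceq lgg_{\preceq}\{D \pm \Omega_n\}$ for some n.*

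*Proof.* Suppose not. By definition 2, for every n there is a clause $F_n \in \{D \pm \Omega_n\}$ that C does not θ-subsume.

Choose literals $L_k \in \{A_k, \neg A_k\}$, one after another, so that
$$D \cup \{L_1, \ldots, L_k\} \subseteq F_n \quad \text{for infinitely many } n.$$
This condition holds for $k = 0$. One of the two choices of $L_k$ preserves it, since every $F_n$ with $n \geq k$ contains $A_k$ or $\neg A_k$. Let $M = D \cup \{L_1, L_2, \ldots\}$. Then every finite subset of M is contained in some $F_n$. Since D is non-tautological, M contains exactly one of A and ¬A for every atom A.

Define an interpretation I as follows. Its domain is the set of all terms, including those with variables. Constants denote themselves, each function symbol f maps $t_1, \ldots, t_m$ to the term $f(t_1, \ldots, t_m)$, and each predicate symbol p holds of $t_1, \ldots, t_m$ if and only if $\neg p(t_1, \ldots, t_m) \in M$. An assignment to the variables of a clause is then just a substitution θ, and it gives each term t of the clause the value $t\theta$. It therefore makes a literal L false exactly when $L\theta \in M$. Thus a clause is false in I if and only if one of its instances is a subset of M.

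Now $D \subseteq M$, so D is false in I. Since $C \Rightarrow D$, also C is false in I, so $C\theta \subseteq M$ for some θ. But $C\theta$ is finite, and hence $C\theta \subseteq F_n$ for some n. This contradicts the choice of $F_n$. ∎

Countability of the alphabet is no restriction on the existence of Ω, since the proof can be carried out with only the constants, function symbols and predicate symbols of C and D.

As in theorem 15 of [3], the set Ω depends on C. The informal discussion and algorithm 1 in section 3.2 of [3] ask for more, namely one expansion that serves all C at once. This is impossible in general, as follows from the work of Muggleton and Page on self-saturation [8]. The next example lets the reader check this directly. It plays no part in the proofs above.

*Example 4.* Let $D = (p(b,b,b) \leftarrow p(a,f(a),a))$, and for $m \geq 1$ let
$$C_m = (p(x_0,y,y) \leftarrow p(a,f(x_0),x_1), \ldots, p(a,f(x_{m-1}),x_m)).$$
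Consider a model of $C_m$ in which $p(a,f(a),a)$ holds. Taking every $x_i = a$ shows that $p(a,y,y)$ holds for all y. Taking $x_i = f^i(b)$ and $y = b$ then gives $p(b,b,b)$. So $C_m \Rightarrow D$ for every m.

Given a finite Ω, let F be the member of $\{D \pm \Omega\}$ obtained by negating exactly those atoms of Ω that have the form $p(a,t,t)$. Suppose $C_m\theta \subseteq F$. The head forces $x_0\theta \neq a$. Whenever $x_i\theta \neq a$ and $i < m$, the body forces $x_{i+1}\theta = f(x_i\theta)$, which again differs from a. So the term $f^m(x_0\theta)$ appears in F, which is impossible for large m. For such m, the clause $C_m$ does not θ-subsume F, and hence does not θ-subsume the expansion of D by Ω.

## 4 Concluding Remarks

We have proved the completeness of or-introduction with one pigeonhole argument and one interpretation.

The earlier route [3, 4] has two parts. The first is the subsumption theorem, which goes back to Lee [6]: every non-tautological consequence of a set of clauses is θ-subsumed by a clause derivable from the set by resolution. Its standard proof [9] replaces variables by new constants, applies Herbrand's theorem, constructs a ground derivation, and lifts that derivation using most general unifiers. The second part is an induction that inverts the derivation. Of all this we keep only the argument that lies inside the textbook proof of Herbrand's theorem [1]; our choice of the literals $L_k$ is the usual proof of König's lemma. The other steps disappear for two reasons. An or-introduced set is already a level of the semantic tree, so there is no derivation to construct and invert. Variables are elements of the domain, so there is nothing to ground and lift.

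Two other pieces of work are close in spirit. Corollary 6 of [4] uses Herbrand's theorem to replace C by finitely many ground instances. Its purpose there is to compare implication with a decidable approximation, while or-introduction is still treated through resolution. Yamamoto, Inoue and Iwanuma [13] reduce inverse entailment to inverse subsumption in the setting of clausal theories.

The resolution proof does give information that ours does not, since it reads off the or-introduced literals from a given derivation. Our proof gives no bound on n, and it does not make expansions cheaper to compute. For an effective listing of the atoms, no bound on n can be computed from C and D. By theorems 6 and 7, such a bound would reduce implication between clauses to finitely many θ-subsumption tests, whereas implication between clauses is undecidable [12].
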